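# Product Synergy and the Inertia of Half Positive Semi-Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Henrion defined product synergy through *half positive semi-definite*, or copositive, matrices. They conjectured that every such matrix is the sum of a positive semi-definite and a non-negative matrix. This is false from order five on. We ask whether it is true for the matrices that product synergy actually produces. It is, in every order, and the positive semi-definite part can be a single square. The reason is spectral, and we determine its exact reach: a copositive matrix with $r$ positive and $s$ negative eigenvalues can violate the conjecture if and only if $r\ge3$ and $s\ge2$. In particular, Diananda's theorem on matrices of *order* at most four holds for all matrices of *rank* at most four. We also determine the curvature signatures for which the doubly non-negative relaxation of quadratic minimization over a simplex is always exact.

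## 1 INTRODUCTION

Two independent causes usually become dependent once their common effect is observed. If a car fails to start, finding the battery flat makes an empty tank less likely. Druzdzel and Henrion (1993) showed that a third, unobserved cause can reverse such an inference, even when the inference is valid for each value of that cause. Their condition for excluding a reversal, *product synergy II*, asks that a certain quadratic form keep its sign on all non-negative vectors. They called this property half positive semi-definiteness. In matrix theory it is called copositivity, and we use the shorter name.

A sum of a positive semi-definite and a non-negative matrix is copositive. Conjecture 1 of Druzdzel and Henrion asserts the converse. For arbitrary matrices the matter had already been settled: the converse holds up to order four (Diananda, 1962) and fails for a matrix of order five due to Horn (see Hall & Newman, 1963). The order of a synergy matrix is the number of joint outcomes of the unobserved causes, so three binary causes already take us beyond Diananda's theorem. But synergy matrices are not arbitrary. *Can a counterexample to the conjecture ever be the synergy matrix of a belief network?* We show that it cannot, and we find all the signatures that a counterexample can have.

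Known extensions of Diananda's theorem restrict the pattern of zeros of the matrix (Shaked-Monderer, 2016) or the ordering of its elements (Blekherman, Dey, Dunbar & Kocuk, 2026). The closest spectral work is that of Jargalsaikhan (2013). She proved that an indefinite copositive matrix with one positive eigenvalue is non-negative, and she reduced the copositivity test for one negative eigenvalue to two convex programs. Chen and Xia (2026) showed that the test is polynomial with one negative eigenvalue and co-NP-complete with two. Gökmen and Yıldırım (2022) proved that the doubly non-negative relaxation is exact for convex and for concave quadratic objectives on a simplex.

We pass from one positive eigenvalue to two, obtain a decomposition for one negative eigenvalue, and prove exactness for objectives with one convex direction and any number of concave ones. We also show that no further signature can be added. To our knowledge, neither of the resulting classifications has appeared before.

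All random variables are discrete, and $n_x$ is the number of outcomes of $x$. Bold letters denote real vectors and matrices, and inequalities between them are elementwise. The vector of ones is $\mathbf e$, the matrix of ones is $\mathbf E$, and $\langle\mathbf A,\mathbf B\rangle=\sum_{ij}A_{ij}B_{ij}$. A *distribution* is a vector $\mathbf p\ge0$ with $\mathbf e^T\mathbf p=1$.

Section 2 collects the definitions. Section 3 explains, with an example, what is special about synergy matrices. Section 4 states the main results, and Section 5 applies them to minimization over distributions. All proofs are in the appendix.

## 2 PRODUCT SYNERGY AND COPOSITIVE MATRICES

Only the symmetric part of a matrix affects its quadratic form, so we work with symmetric matrices.

**Definition 1 (copositivity)** *A symmetric matrix $\mathbf M$ is copositive if $\mathbf p^T\mathbf M\mathbf p\ge0$ for all distributions $\mathbf p$, and strictly copositive if the inequality is always strict. It is decomposable if it is the sum of a positive semi-definite and a non-negative matrix. It is exceptional if it is copositive but not decomposable.*

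Decomposable matrices are also known as SPN matrices. A matrix that is both positive semi-definite and non-negative is *doubly non-negative*. We use the standard duality between the two notions (see Berman & Shaked-Monderer, 2003): $\mathbf M$ is decomposable if and only if $\langle\mathbf M,\mathbf X\rangle\ge0$ for every doubly non-negative $\mathbf X$. In particular, the decomposable matrices form a closed set.

**Definition 2 (inertia)** *A symmetric matrix, or a quadratic form on a subspace, has inertia $(r,s)$ if it has $r$ positive and $s$ negative eigenvalues, counted with multiplicity.*

Let $a$, $b$, and $x$ be mutually independent direct predecessors of $c$. Fix an outcome $c_0$ and values $a_1>a_2$ and $b_1>b_2$. Let $\mathbf g_{kl}$ be the vector with elements $Pr(c_0|a_kb_lx_i)$, $i=1,\dots,n_x$. The matrix of Druzdzel and Henrion is $\mathbf D=\mathbf g_{11}\mathbf g_{22}^T-\mathbf g_{21}\mathbf g_{12}^T$. We call
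$$\mathbf S=-\tfrac12(\mathbf D+\mathbf D^T)$$
the *synergy matrix*. Its quadratic form is
$$\mathbf p^T\mathbf S\mathbf p=(\mathbf g_{12}^T\mathbf p)(\mathbf g_{21}^T\mathbf p)-(\mathbf g_{11}^T\mathbf p)(\mathbf g_{22}^T\mathbf p).\tag{1}$$

**Definition 3 (product synergy)** *Negative product synergy, $X^-(\{a,b\},c_0)$, holds if $\mathbf S$ is copositive for all $a_1>a_2$ and $b_1>b_2$. Positive product synergy, $X^+(\{a,b\},c_0)$, is the same condition on $-\mathbf S$.*

By Theorem 3 of Druzdzel and Henrion (1993), negative product synergy is equivalent to explaining away on observation of $c_0$, whatever the prior distributions.

## 3 THE CONJECTURE AND THE SYNERGY MATRIX

Horn's exceptional matrix is the matrix of the form
$$(p_1+\dots+p_5)^2-4(p_1p_2+p_2p_3+p_3p_4+p_4p_5+p_5p_1).$$
One might therefore expect trouble as soon as $x$ has five outcomes. Table 1 gives a network of this size.

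| $Pr(c_0\mid abx)$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| $a_1b_1$ | 0.9 | 0.9 | 0.9 | 0.6 | 0.5 |
| $a_1b_2$ | 0.7 | 0.7 | 0.5 | 0.2 | 0.1 |
| $a_2b_1$ | 0.7 | 0.6 | 0.4 | 0.2 | 0.2 |
| $a_2b_2$ | 0.5 | 0.4 | 0.2 | 0.0 | 0.0 |

Table 1: A common effect with a five-valued uninstantiated predecessor.

Its synergy matrix is neither non-negative nor positive semi-definite. However, with $\mathbf y=(2,0,0,-1,-1)^T$,
$$100\,\mathbf S=\begin{bmatrix}4&5&0&-1&-2\\5&6&2&1&0\\0&2&2&3&2\\-1&1&3&4&3\\-2&0&2&3&2\end{bmatrix}=\mathbf y\mathbf y^T+\begin{bmatrix}0&5&0&1&0\\5&6&2&1&0\\0&2&2&3&2\\1&1&3&3&2\\0&0&2&2&1\end{bmatrix}.$$
One square accounts for all the negative elements.

We will see that this happens for every copositive synergy matrix. Writing each product in (1) as a difference of squares gives
$$\mathbf S=\mathbf u\mathbf u^T+\mathbf w\mathbf w^T-\tilde{\mathbf u}\tilde{\mathbf u}^T-\tilde{\mathbf w}\tilde{\mathbf w}^T,\tag{2}$$
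where
$$\mathbf u=\frac{\mathbf g_{11}-\mathbf g_{22}}2,\quad \mathbf w=\frac{\mathbf g_{12}+\mathbf g_{21}}2,\quad\tilde{\mathbf u}=\frac{\mathbf g_{12}-\mathbf g_{21}}2,\quad\tilde{\mathbf w}=\frac{\mathbf g_{11}+\mathbf g_{22}}2 .$$
Thus $\mathbf S$ has at most two positive eigenvalues, however large $n_x$ is, while Horn's matrix has inertia $(3,2)$. In addition, $\mathbf w$ and $\tilde{\mathbf w}$ are non-negative.

## 4 INERTIA AND DECOMPOSABILITY

### 4.1 A SINGLE SQUARE

The following theorem is our main tool. It places no limit on the number of negative eigenvalues.

**Theorem 1 (single square)** *Let $\mathbf M=\mathbf u\mathbf u^T+\mathbf w\mathbf w^T-\mathbf R$, where $\mathbf w\ge0$ and $\mathbf R$ is positive semi-definite. Then $\mathbf M$ is copositive if and only if $\mathbf M\ge\mathbf y\mathbf y^T$ for some vector $\mathbf y$. If all $w_i$ and $M_{ii}$ are positive, and the indices are arranged so that $u_i/w_i$ is non-decreasing, one may take*
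$$y_i=\min_{k\le i}\frac{M_{ik}}{\sqrt{M_{kk}}}.\tag{3}$$

The proof writes matrix elements as cosines, a familiar device for copositive matrices (e.g., Hildebrand, 2012). It then borrows two ideas from Lorentzian geometry. The angles satisfy a reversed triangle inequality, as timelike distances do. They can therefore be dominated by differences of a single function, a finite analogue of the cosmological time of Andersson, Galloway and Howard (1998).

### 4.2 INTERCAUSAL REASONING

Applied to (2), Theorem 1 answers our question.

**Theorem 2 (product synergy)** *For every $n_x$, $X^-(\{a,b\},c_0)$ holds if and only if for all $a_1>a_2$ and $b_1>b_2$ there are numbers $y_1,\dots,y_{n_x}$ such that*
$$\forall_{i,j}\quad\tfrac12(D_{ij}+D_{ji})\le-y_iy_j .$$
*The same holds for $X^+(\{a,b\},c_0)$ with the inequality $\tfrac12(D_{ij}+D_{ji})\ge y_iy_j$.*

Druzdzel and Henrion proposed verifying product synergy by a heuristic search for a decomposition. Theorem 2 shows that a decomposition exists whenever the synergy holds. When all $S_{ii}$ are positive, so are all $w_i$, and no search is needed. One sorts the outcomes of $x$, computes (3), and compares $\mathbf S$ with $\mathbf y\mathbf y^T$. If the comparison fails, so does the synergy.

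The vector $\mathbf y$ assigns a score to each outcome of $x$, and the form (1) is at least the square of the expected score. A negative element $S_{ij}$, which works against explaining away, can join only outcomes whose scores have opposite signs. For the binary Noisy-OR gate analyzed by Druzdzel and Henrion, one can take $\mathbf y=\mathbf 0$.

The proof uses only the non-negativity of the vectors $\mathbf g_{kl}$. It therefore covers indirect evidence $d_0$ about an effect $c$ with any number of outcomes, on replacing $Pr(c_0|abx)$ by $\sum_kPr(d_0|c_k)Pr(c_k|abx)$.

### 4.3 THE INERTIA OF EXCEPTIONAL MATRICES

We now drop the assumption $\mathbf w\ge0$.

**Theorem 3 (two positive eigenvalues)** *A copositive matrix with at most two positive eigenvalues is either positive semi-definite or of the form $\mathbf y\mathbf y^T+\mathbf N$ with $\mathbf N\ge0$.*

The first alternative is needed. The $3\times3$ matrix $3\mathbf I-\mathbf E$ is positive semi-definite of rank two, and three numbers cannot have pairwise negative products.

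With one negative eigenvalue, it is the non-negative part that can be kept simple.

**Theorem 4 (one negative eigenvalue)** *A copositive matrix with at most one negative eigenvalue has the form $\mathbf P+\mathbf f\mathbf g^T+\mathbf g\mathbf f^T$, where $\mathbf P$ is positive semi-definite and $\mathbf f,\mathbf g\ge0$.*

The two vectors arise by dualizing a pair of convex problems of the kind used by Jargalsaikhan (2013). By eigenvalue interlacing, the theorem includes the known case of an $n\times n$ matrix with a positive semi-definite principal submatrix of order $n-1$ (Shaked-Monderer, 2016, Lemma 3.1).

The first inertia not covered by these theorems is $(3,2)$. There the conjecture fails, and the failure need not be visible in any smaller principal submatrix.

**Theorem 5 (rank five)** *For every odd $n\ge5$ there is a strictly copositive exceptional $n\times n$ matrix of inertia $(3,2)$ all of whose proper principal submatrices are decomposable.*

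The construction uses the classical doubly non-negative matrices supported on odd cycles (see Berman & Shaked-Monderer, 2003). The three theorems combine into a complete classification.

**Theorem 6 (inertia)** *Let $r+s\le n$. An exceptional $n\times n$ matrix of inertia $(r,s)$ exists if and only if $r\ge3$ and $s\ge2$. In particular, every copositive matrix of rank at most four is decomposable.*

Our proofs do not use Diananda's theorem, which is the special case $n\le4$.

### 4.4 COMPARING TWO SYNERGIES

Exceptional matrices cannot occur when we ask for the sign of an intercausal influence. They do occur when we ask which of two influences is stronger.

**Theorem 7 (comparison of synergies)** *For every odd $n_x\ge5$ there is a network with binary $a$ and $b$ and three-valued $c$ such that the synergy matrices $\mathbf S_1$ and $\mathbf S_2$ of the outcomes $c_1$ and $c_2$ are copositive and $\mathbf S_1-\mathbf S_2$ is exceptional. For uniform $a$ and $b$ and every distribution of $x$,*
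$$\mathrm{Cov}(a,b\,|\,c_1)<\mathrm{Cov}(a,b\,|\,c_2)<0 .$$

## 5 WORST-CASE DISTRIBUTIONS

A quantitative version of the sign problem is to minimize a quadratic form over all distributions. For a symmetric $\mathbf Q$, let
$$\nu(\mathbf Q)=\min_{\mathbf p}\mathbf p^T\mathbf Q\mathbf p,\qquad\ell(\mathbf Q)=\max\{t:\mathbf Q-t\mathbf E\text{ is decomposable}\}.$$
Then $\ell(\mathbf Q)\le\nu(\mathbf Q)$, and $\ell(\mathbf Q)$ is the value of the doubly non-negative relaxation (see Gökmen & Yıldırım, 2022).

### 5.1 CONVEX AND CONCAVE DIRECTIONS

We say that $\mathbf Q$ has *curvature* $(r,s)$ if its form has inertia $(r,s)$ on the hyperplane $\mathbf e^\perp$. The objective then has $r$ convex and $s$ concave directions.

**Theorem 8 (exact relaxation)** *Let $n\ge5$ and $r+s\le n-1$. The equality $\ell(\mathbf Q)=\nu(\mathbf Q)$ holds for all $n\times n$ matrices of curvature $(r,s)$ if and only if $r\le1$ or $s=0$.*

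The cases $r=0$ and $s=0$ are those of Gökmen and Yıldırım (2022). The roles of $r$ and $s$ are quite different. One convex direction leaves the relaxation exact, whereas one concave direction makes the problem NP-hard (Chen & Xia, 2026).

### 5.2 THREE-DIMENSIONAL POLYTOPES

Anstreicher and Burer (2010) described the possible first and second moments of a distribution on a three-dimensional polytope by triangulating it and applying Diananda's theorem to each piece. Theorem 6 shows that the relaxation is already exact without any subdivision.

**Theorem 9 (moments)** *Let $K\subset\mathbb R^3$ be the convex hull of $\mathbf v_1,\dots,\mathbf v_n$. Write $\hat{\mathbf v}=(1,\mathbf v^T)^T$, and let $\mathbf G$ have columns $\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_n$. Then*
$$\mathrm{conv}\{\hat{\mathbf v}\hat{\mathbf v}^T:\mathbf v\in K\}=\{\mathbf G\mathbf X\mathbf G^T:\mathbf X\text{ doubly non-negative},\ \langle\mathbf E,\mathbf X\rangle=1\}.$$

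By Horn's example, the corresponding statement fails for a simplex in $\mathbb R^4$.

## 6 CONCLUSION

The conjecture of Druzdzel and Henrion is false for general matrices but true for every matrix to which they meant to apply it. Whenever explaining away holds for all distributions of an uninstantiated ancestor, it is certified by one square and a remainder with non-negative coefficients. The signatures that guarantee a decomposition are exactly those with at most two positive eigenvalues or at most one negative eigenvalue. A single product synergy always lies within this range, and the difference of two can lie outside it.

## APPENDIX: PROOFS

Throughout, $\mathbf q(\theta)=(\cos\theta,\sin\theta)^T$ and $\|\cdot\|$ is the Euclidean norm.

**Theorem 1 (single square)** *If $\mathbf w\ge0$ and $\mathbf R$ is positive semi-definite, then $\mathbf M=\mathbf u\mathbf u^T+\mathbf w\mathbf w^T-\mathbf R$ is copositive if and only if $\mathbf M\ge\mathbf y\mathbf y^T$ for some $\mathbf y$. If all $w_i$ and $M_{ii}$ are positive and $u_i/w_i$ is non-decreasing, (3) gives such a vector.*

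**Proof:** If $\mathbf M\ge\mathbf y\mathbf y^T$, then $\mathbf p^T\mathbf M\mathbf p\ge(\mathbf y^T\mathbf p)^2\ge0$ for all $\mathbf p\ge0$.

For the converse, assume first that $\mathbf M$ is strictly copositive and that all $w_i>0$. Arrange the indices so that $u_i/w_i$ is non-decreasing. Dividing row and column $i$ by $\sqrt{M_{ii}}$, for every $i$, preserves the hypotheses and the ratios $u_i/w_i$, and divides $y_i$ in (3) by $\sqrt{M_{ii}}$. We may therefore assume that $M_{ii}=1$. Strict copositivity then gives $M_{ij}>-1$, so we can define
$$d_{ij}=\arccos\big(\min\{1,M_{ij}\}\big)\in[0,\pi).$$

We claim that
$$k<i<j,\quad d_{ki}>0,\quad d_{ij}>0\quad\Longrightarrow\quad d_{kj}\ge d_{ki}+d_{ij}.\tag{4}$$
Put $\alpha=d_{ki}$ and $\beta=d_{ij}$, so that $M_{ki}=\cos\alpha$ and $M_{ij}=\cos\beta$. Put $\Delta=M_{kj}-\cos(\alpha+\beta)$. Every vector $\mathbf z$ supported on $\{k,i,j\}$ satisfies
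$$\mathbf z^T\mathbf M\mathbf z=\|z_k\mathbf q(-\alpha)+z_i\mathbf q(0)+z_j\mathbf q(\beta)\|^2+2z_kz_j\Delta.\tag{5}$$

By the ordering of the indices, $(u_i,w_i)=\lambda(u_k,w_k)+\mu(u_j,w_j)$ for some $\lambda,\mu\ge0$. The vector with $(z_k,z_i,z_j)=(-\lambda,1,-\mu)$ is orthogonal to $\mathbf u$ and $\mathbf w$. Hence $\mathbf z^T\mathbf M\mathbf z=-\mathbf z^T\mathbf R\mathbf z\le0$, that is,
$$\|\mathbf q(0)-\lambda\mathbf q(-\alpha)-\mu\mathbf q(\beta)\|^2+2\lambda\mu\Delta\le0 .$$
If $\lambda\mu=0$, this makes $\mathbf q(0)$ a multiple of $\mathbf q(-\alpha)$ or of $\mathbf q(\beta)$, which is impossible for $0<\alpha,\beta<\pi$. So $\lambda\mu>0$, and $\Delta\le0$.

Suppose that $\alpha+\beta>\pi$. Then $(z_k,z_i,z_j)=(\sin\beta,-\sin(\alpha+\beta),\sin\alpha)$ has positive elements and makes the norm in (5) vanish. This gives $\mathbf z^T\mathbf M\mathbf z\le0$, contrary to strict copositivity. Therefore $\alpha+\beta\le\pi$, and $M_{kj}\le\cos(\alpha+\beta)$ yields (4).

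Now define
$$\tau_i=\max_{k\le i}d_{ki}\in[0,\pi).$$
Since $M_{ii}=1$, formula (3) reads $y_i=\cos\tau_i$.

Let $i<j$ and $d_{ij}>0$. If $\tau_i=0$, then $\tau_j\ge d_{ij}=\tau_i+d_{ij}$. Otherwise $\tau_i=d_{ki}>0$ for some $k<i$, and (4) gives $\tau_j\ge d_{kj}\ge\tau_i+d_{ij}$. Hence $d_{ij}\le|\tau_i-\tau_j|<\pi$, and this also holds trivially when $d_{ij}=0$. For all $i$ and $j$ we obtain
$$M_{ij}\ge\cos d_{ij}\ge\cos(\tau_i-\tau_j)=y_iy_j+\sin\tau_i\sin\tau_j\ge y_iy_j .$$

It remains to remove the extra assumptions. Let $\mathbf M$ be copositive with all $w_i$ and $M_{ii}$ positive. Replacing $\mathbf w$ by $(1+\varepsilon)\mathbf w$ makes $\mathbf M$ strictly copositive and preserves the ordering of the ratios. Formula (3) is continuous as $\varepsilon\downarrow0$, so it is valid for $\mathbf M$.

In the general case, replace $\mathbf w$ by $\mathbf w+\varepsilon\mathbf e$. The resulting matrix
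$$\mathbf M_\varepsilon=\mathbf M+\varepsilon(\mathbf w\mathbf e^T+\mathbf e\mathbf w^T)+\varepsilon^2\mathbf E$$
is strictly copositive, so $\mathbf M_\varepsilon\ge\mathbf y_\varepsilon\mathbf y_\varepsilon^T$ for some $\mathbf y_\varepsilon$. The diagonal inequalities keep $\mathbf y_\varepsilon$ bounded as $\varepsilon\downarrow0$. Any limit point $\mathbf y$ satisfies $\mathbf M\ge\mathbf y\mathbf y^T$. □

**Theorem 2 (product synergy)** *Negative (positive) product synergy holds if and only if, for all $a_1>a_2$ and $b_1>b_2$, there is a vector $\mathbf y$ with $\mathbf S\ge\mathbf y\mathbf y^T$ (with $-\mathbf S\ge\mathbf y\mathbf y^T$).*

**Proof:** By (2), Theorem 1 applies to $\mathbf S$ with $\mathbf R=\tilde{\mathbf u}\tilde{\mathbf u}^T+\tilde{\mathbf w}\tilde{\mathbf w}^T$, because $\mathbf w\ge0$. It applies to $-\mathbf S$ with the two pairs of vectors exchanged, because $\tilde{\mathbf w}\ge0$. □

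**Theorem 3 (two positive eigenvalues)** *A copositive matrix with at most two positive eigenvalues is either positive semi-definite or of the form $\mathbf y\mathbf y^T+\mathbf N$ with $\mathbf N\ge0$.*

**Proof:** Write the matrix as $\mathbf M=\mathbf U^T\mathbf U-\mathbf R$, where $\mathbf U$ has two rows and $\mathbf R$ is positive semi-definite. Consider the closed convex cone $\{\mathbf U\mathbf p:\mathbf p\ge0\}$ in the plane.

If this cone is not the whole plane, it lies in a closed half-plane bounded by a line through the origin. Multiplying $\mathbf U$ on the left by a rotation, we can make its second row non-negative. Theorem 1 then applies.

If the cone is the whole plane, choose $\mathbf p\ge0$ with $\mathbf U\mathbf p=-\mathbf U\mathbf e$. The vector $\mathbf z=\mathbf p+\mathbf e$ has positive elements, and $\mathbf U\mathbf z=\mathbf 0$. From $0\le\mathbf z^T\mathbf M\mathbf z=-\mathbf z^T\mathbf R\mathbf z$ we get $\mathbf R\mathbf z=\mathbf 0$, so $\mathbf M\mathbf z=\mathbf 0$. For any $\mathbf x$, the vector $\mathbf x+t\mathbf z$ is non-negative for large $t$. Hence
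$$\mathbf x^T\mathbf M\mathbf x=(\mathbf x+t\mathbf z)^T\mathbf M(\mathbf x+t\mathbf z)\ge0,$$
and $\mathbf M$ is positive semi-definite. □

**Theorem 4 (one negative eigenvalue)** *A copositive matrix with at most one negative eigenvalue has the form $\mathbf P+\mathbf f\mathbf g^T+\mathbf g\mathbf f^T$, where $\mathbf P$ is positive semi-definite and $\mathbf f,\mathbf g\ge0$.*

**Proof:** Write the matrix as $\mathbf M=\mathbf U^T\mathbf U-\mathbf v\mathbf v^T$. Copositivity says that $\|\mathbf U\mathbf p\|\ge|\mathbf v^T\mathbf p|$ for all distributions $\mathbf p$. By the minimax theorem, for either sign,
$$\max_{\|\mathbf h\|\le1}\min_{\mathbf p}\,(\mathbf h^T\mathbf U\mathbf p\mp\mathbf v^T\mathbf p)=\min_{\mathbf p}\,(\|\mathbf U\mathbf p\|\mp\mathbf v^T\mathbf p)\ge0 .$$
So there are vectors $\mathbf h_1$ and $\mathbf h_2$ of norm at most one with
$$\mathbf f=\mathbf U^T\mathbf h_1-\mathbf v\ge0,\qquad\mathbf g=\mathbf U^T\mathbf h_2+\mathbf v\ge0 .$$
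By appending a zero row to $\mathbf U$ and a suitable element to each of $\mathbf h_1$ and $\mathbf h_2$, we may assume that both have norm one. The vectors $\mathbf h_\pm=(\mathbf h_1\pm\mathbf h_2)/2$ are then orthogonal. Their norms $\mu=\|\mathbf h_+\|$ and $\delta=\|\mathbf h_-\|$ satisfy $\mu^2+\delta^2=1$.

If $\mu=0$, then $\mathbf f+\mathbf g=\mathbf 0$, so $\mathbf f=\mathbf g=\mathbf 0$ and $\mathbf v=\mathbf U^T\mathbf h_1$. In this case $\mathbf M$ is positive semi-definite by the Cauchy–Schwarz inequality.

Let $\mu>0$ and let $\mathbf x$ be arbitrary. Define $\xi_1$, $\xi_2$, and $\rho$ by
$$\mathbf h_+^T\mathbf U\mathbf x=\mu\xi_1,\qquad\mathbf h_-^T\mathbf U\mathbf x=\delta\xi_2,\qquad\mathbf v^T\mathbf x=\mu\rho+\delta\xi_2,$$
taking $\xi_2=0$ if $\delta=0$. Then $\mathbf f^T\mathbf x=\mu(\xi_1-\rho)$ and $\mathbf g^T\mathbf x=\mu(\xi_1+\rho)$. Orthogonality gives $\|\mathbf U\mathbf x\|^2\ge\xi_1^2+\xi_2^2$, and the Cauchy–Schwarz inequality gives $(\mathbf v^T\mathbf x)^2\le\rho^2+\xi_2^2$. Therefore
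$$\mathbf x^T\mathbf M\mathbf x\ge\xi_1^2-\rho^2=\frac{(\mathbf f^T\mathbf x)(\mathbf g^T\mathbf x)}{\mu^2}.$$
Thus $\mathbf M-(\mathbf f\mathbf g^T+\mathbf g\mathbf f^T)/(2\mu^2)$ is positive semi-definite. Rescaling $\mathbf f$ completes the proof. □

**Theorem 5 (rank five)** *For every odd $n\ge5$ there is a strictly copositive exceptional $n\times n$ matrix of inertia $(3,2)$ all of whose proper principal submatrices are decomposable.*

**Proof:** Take indices modulo $n$. Put $\theta_j=2\pi j/n$, $h=(n-1)/2$, and $\gamma=\cos(\pi/n)>0.8$. Since $n$ is odd, $\cos\theta_j\ge-\gamma$, with equality exactly when $j=\pm h$. Define
$$P_{jk}=\cos(\theta_j-\theta_k),\qquad N_{jk}=(1-P_{jk})(\gamma+P_{jk}).$$
The matrix $\mathbf P$ is the Gram matrix of the vectors $\mathbf q(\theta_j)$. The matrix $\mathbf N$ is non-negative, and $N_{jk}=0$ exactly when $j-k\in\{0,\pm h\}$.

Let $\mathbf X^\circ$ have elements $2\gamma$ on the diagonal, $1$ where $j-k=\pm h$, and $0$ elsewhere. It is circulant, with eigenvalues $2\gamma+2\cos\theta_{kh}\ge0$, and so is doubly non-negative. Direct computation gives $\langle\mathbf P,\mathbf X^\circ\rangle=\langle\mathbf N,\mathbf X^\circ\rangle=0$.

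Conversely, let $\mathbf X$ be doubly non-negative with $\langle\mathbf P+\mathbf N,\mathbf X\rangle=0$. Both $\langle\mathbf N,\mathbf X\rangle$ and $\langle\mathbf P,\mathbf X\rangle$ are non-negative, so both vanish. The first forces $X_{jk}=0$ unless $j-k\in\{0,\pm h\}$. The second forces $\sum_kX_{jk}\mathbf q(\theta_k)=\mathbf 0$ for every $j$. After a rotation by $-\theta_j$, this reads
$$X_{j,j-h}\,\mathbf q(-\theta_h)+X_{jj}\,\mathbf q(0)+X_{j,j+h}\,\mathbf q(\theta_h)=\mathbf 0 .$$
As $\mathbf q(\pm\theta_h)=(-\gamma,\pm\sin(\pi/n))^T$, we get $X_{j,j-h}=X_{j,j+h}$ and $X_{jj}=2\gamma X_{j,j+h}$. Since $\mathbf X$ is symmetric and $h$ is coprime to $n$, $\mathbf X$ is a multiple of $\mathbf X^\circ$.

Let $\mathcal K$ be the compact set of doubly non-negative matrices $\mathbf X$ with $\langle\mathbf E,\mathbf X\rangle=1$ that have rank one or have a zero row. The matrix $\mathbf X^\circ$ has a positive diagonal and, since $n\ge5$, a zero element. So no multiple of it lies in $\mathcal K$, and $\langle\mathbf P+\mathbf N,\mathbf X\rangle$ has a positive minimum on $\mathcal K$. Choose $\varepsilon>0$ smaller than both this minimum and $1/20$, and put
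$$\mathbf M=\mathbf P+\mathbf N-\varepsilon\mathbf E .$$

Then $\langle\mathbf M,\mathbf X\rangle>0$ on $\mathcal K$. Taking $\mathbf X=\mathbf p\mathbf p^T$ shows that $\mathbf M$ is strictly copositive. Taking all $\mathbf X$ with a zero row shows, by duality, that every proper principal submatrix is decomposable. As $\langle\mathbf M,\mathbf X^\circ\rangle<0$, the matrix $\mathbf M$ itself is not decomposable.

Finally, expanding the definition gives
$$M_{jk}=\kappa_0+\kappa_1\cos(\theta_j-\theta_k)-\kappa_2\cos2(\theta_j-\theta_k),\tag{6}$$
where
$$\kappa_0=\gamma-\tfrac12-\varepsilon>\tfrac14,\qquad\kappa_1=2-\gamma\in(1,2),\qquad\kappa_2=\tfrac12 .$$
The non-zero eigenvalues of this circulant matrix are $n\kappa_0$ once, $n\kappa_1/2$ twice, and $-n\kappa_2/2$ twice. □

**Theorem 6 (inertia)** *Let $r+s\le n$. An exceptional $n\times n$ matrix of inertia $(r,s)$ exists if and only if $r\ge3$ and $s\ge2$. In particular, every copositive matrix of rank at most four is decomposable.*

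**Proof:** Necessity, and with it the statement on rank, follows from Theorems 3 and 4.

For sufficiency, take the $5\times5$ matrix of Theorem 5 and repeat its last row and column until the order is $n$. The result is strictly copositive, is not decomposable, and has inertia $(3,2)$. The first two properties survive small perturbations. Keeping an orthonormal basis of eigenvectors fixed, change $r-3$ of the $n-5$ zero eigenvalues to $\eta$ and $s-2$ others to $-\eta$, for a small $\eta>0$. □

**Theorem 7 (comparison of synergies)** *For every odd $n_x\ge5$ there is a network with binary $a$, $b$ and three-valued $c$ in which $\mathbf S_1$ and $\mathbf S_2$ are copositive and $\mathbf S_1-\mathbf S_2$ is exceptional. For uniform $a$, $b$ and every distribution of $x$, $\mathrm{Cov}(a,b|c_1)<\mathrm{Cov}(a,b|c_2)<0$.*

**Proof:** Let $a$ and $b$ take the values $\pm1$. Consider an outcome of $c$ whose probability given $a$, $b$, and $x_j$ is
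$$\tfrac14(1+a\alpha_j+b\beta_j+ab\rho_j).$$
Let bars denote averages under the distribution $\mathbf p$ of $x$. Substitution in (1) gives $4\,\mathbf p^T\mathbf S\mathbf p=\bar\alpha\bar\beta-\bar\rho$. For uniform $a$ and $b$, their joint posterior given this outcome is $\tfrac14(1+a\bar\alpha+b\bar\beta+ab\bar\rho)$. Their posterior covariance is thus $\bar\rho-\bar\alpha\bar\beta=-4\,\mathbf p^T\mathbf S\mathbf p$.

Use the notation of (6) with $n=n_x$. For $c_1$ take
$$\alpha_j,\beta_j=\eta(\sqrt{\kappa_1}\cos\theta_j\pm\sqrt{\kappa_2}\cos2\theta_j),\qquad\rho_j=-\eta^2(2+\kappa_0).$$
For $c_2$ take
$$\alpha_j,\beta_j=\eta(\sqrt{\kappa_2}\sin2\theta_j\pm\sqrt{\kappa_1}\sin\theta_j),\qquad\rho_j=-2\eta^2 .$$
For small $\eta>0$ all these probabilities lie in $(0,\tfrac12)$, and $c_3$ receives the remainder.

With $C_m=\sum_jp_j\cos m\theta_j$ and $T_m=\sum_jp_j\sin m\theta_j$, we have
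$$4\,\mathbf p^T\mathbf S_1\mathbf p=\eta^2(2+\kappa_0+\kappa_1C_1^2-\kappa_2C_2^2),$$
$$4\,\mathbf p^T\mathbf S_2\mathbf p=\eta^2(2+\kappa_2T_2^2-\kappa_1T_1^2).$$
Both are positive, because $\kappa_1,\kappa_2<2$. By (6), their difference is $\eta^2\mathbf p^T\mathbf M\mathbf p>0$. Quadratic forms that agree on all distributions are equal, so $\mathbf S_1-\mathbf S_2=\eta^2\mathbf M/4$, which is exceptional. □

**Theorem 8 (exact relaxation)** *Let $n\ge5$ and $r+s\le n-1$. The equality $\ell(\mathbf Q)=\nu(\mathbf Q)$ holds for all $n\times n$ matrices of curvature $(r,s)$ if and only if $r\le1$ or $s=0$.*

**Proof:** The matrix $\mathbf Q-\nu(\mathbf Q)\mathbf E$ is copositive, and its form agrees with that of $\mathbf Q$ on $\mathbf e^\perp$. It therefore has at most $r+1$ positive and at most $s+1$ negative eigenvalues. If $r\le1$ or $s=0$, it is decomposable by Theorem 3 or Theorem 4, and so $\ell(\mathbf Q)=\nu(\mathbf Q)$.

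Now let $r\ge2$ and $s\ge1$. It suffices to find a strictly copositive exceptional matrix of curvature $(r,s)$, since such a matrix has $\ell<0<\nu$.

Take the matrix $\mathbf M$ of (6) of order five. We have $\mathbf e^T\mathbf M^{-1}\mathbf e=1/\kappa_0>0$. On the other hand, each diagonal element of $\mathbf M^{-1}$ equals
$$\frac15\operatorname{tr}\mathbf M^{-1}=\frac1{25}\Big(\frac1{\kappa_0}+\frac4{\kappa_1}-8\Big)<0 .$$
Hence the open segment from $\mathbf e$ to a coordinate unit vector contains a vector $\mathbf w$ with $\mathbf w^T\mathbf M^{-1}\mathbf w=0$. All elements of $\mathbf w$ are positive.

The non-zero vector $\mathbf z=\mathbf M^{-1}\mathbf w$ satisfies $\mathbf z^T\mathbf M\mathbf z=0$, and $\mathbf w^\perp$ is its orthogonal complement with respect to $\mathbf M$. Restricting a non-degenerate form to the complement of such a vector lowers both indices of inertia by one. So $\mathbf M$ has inertia $(2,1)$ on $\mathbf w^\perp$. With $\mathbf W=\mathrm{diag}(\mathbf w)$, the matrix $\mathbf Q_0=\mathbf W^{-1}\mathbf M\mathbf W^{-1}$ is strictly copositive and exceptional, and has curvature $(2,1)$.

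Repeat the last row and column of $\mathbf Q_0$ until the order is $n$. This composes its form with the map that adds up the last $n-4$ coordinates. That map sends the hyperplane $\mathbf e^\perp$ of $\mathbb R^n$ onto the hyperplane $\mathbf e^\perp$ of $\mathbb R^5$, so the curvature is still $(2,1)$. The restricted form has $n-4$ zero eigenvalues. As in the proof of Theorem 6, a small perturbation makes $r-2$ of them positive and $s-1$ of them negative, and keeps the matrix strictly copositive and exceptional. □

**Theorem 9 (moments)** *For a polytope $K\subset\mathbb R^3$, the convex hull of $\{\hat{\mathbf v}\hat{\mathbf v}^T:\mathbf v\in K\}$ consists of the matrices $\mathbf G\mathbf X\mathbf G^T$ with $\mathbf X$ doubly non-negative and $\langle\mathbf E,\mathbf X\rangle=1$.*

**Proof:** The vectors $\hat{\mathbf v}$ with $\mathbf v\in K$ are exactly the vectors $\mathbf G\mathbf p$ with $\mathbf p$ a distribution. Taking $\mathbf X=\mathbf p\mathbf p^T$ and forming convex combinations gives one inclusion.

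Suppose that some $\mathbf G\mathbf X\mathbf G^T$ lies outside the convex hull, which is compact. An affine function separates the two. All the matrices involved have upper left element $1$, so its constant term can be absorbed into its linear part. We obtain a symmetric $4\times4$ matrix $\mathbf A$ with $\hat{\mathbf v}^T\mathbf A\hat{\mathbf v}\ge0$ on $K$ and $\langle\mathbf G^T\mathbf A\mathbf G,\mathbf X\rangle<0$. Thus $\mathbf G^T\mathbf A\mathbf G$ is copositive but not decomposable. Its rank is at most four, which contradicts Theorem 6. □
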